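# What the generalized sector condition loses in systems with input saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many designs for systems with saturating actuators replace the saturation by a generalized sector condition. This paper quantifies the loss caused by that step. Consider state feedback for linear plants with $n$ states, polytopic uncertainty in the state matrix, and a known input matrix of rank $r$. Every ellipsoid that some admissible control makes contractive is certified by the classical sector condition after shrinking by $\sqrt r$, and this factor cannot be improved. Auxiliary functions of polynomial degree $d$ reduce the factor to at most $1+16n\sqrt r/d$. For a prescribed ellipsoid shape and fixed $n\ge r\ge2$, the worst-case rate $1/d$ is exact. For nonlinear plants with a constant input matrix and state feedback, no fixed polynomial degree gives a bounded loss, but rational auxiliary functions lose nothing on ellipsoids that can be contracted exponentially with finite gain. Under static output feedback the loss is unbounded already for linear plants with three states and two inputs, whatever gain, continuously differentiable Lyapunov function, auxiliary function and diagonal multiplier are used. For linear plants without uncertainty, a static anti-windup loop restores the factor $\sqrt r$.

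## I. Introduction

An exponentially unstable plant with bounded actuators can be stabilized only regionally, so a controller is judged largely by the region that can be certified for it. The standard certificates come from the polytopic model of Hu, Lin and Chen [1] and the generalized sector condition of Gomes da Silva and Tarbouriech [2], [3]. Both use an auxiliary linear function $Gx$ that respects the actuator bounds on an ellipsoid, and both lead to linear matrix inequalities (LMIs).

These tools have been extended to rational [4] and polynomial [5] plants. Alves Lima, Madeira, Viana and Oliveira [6] combined the sector condition with dissipativity to design static output feedback (SOF) for uncertain rational plants. Their auxiliary function depends on the uncertainty and nonlinearly on the state, and their aim is to maximize the certified ellipsoid. Their conditions are sufficient only. It is therefore natural to ask how much of the ellipsoid is given away by the sector condition itself, and how much a state-dependent auxiliary function can recover.

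For linear plants with one input and no uncertainty, Hu and Lin showed that a linear auxiliary function loses nothing [7]. With several inputs this fails. There are tests for tightness on a given plant [8], characterizations of the maximal contractive ellipsoid for a given gain [9], and exact invariance conditions in discrete time [10]. It is also known that circle-criterion synthesis does not improve on unsaturated linear feedback [11]. We are not aware of a worst-case bound on the multi-input gap. Square-root gaps between linear and nonlinear selections occur elsewhere, in the Kadec–Snobar theorem [12] and for affine policies in robust optimization [13], but those results concern different problems.

Our starting point is an exact characterization for linear plants. An ellipsoid can be made contractive under hard input bounds if and only if, for every distribution on it, some linear feedback makes it contractive and meets the bounds in mean square (Theorem 1). The contributions are as follows.

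- For polytopic linear plants with a known input matrix of rank $r$ and state feedback, the worst-case loss of the classical condition is exactly $\sqrt r$ (Theorem 2).
- In the same setting, polynomial auxiliary functions close the gap uniformly over all plants. For a prescribed ellipsoid shape and fixed $n\ge r\ge2$, the exact rate is $1/d$ (Theorem 3).
- For nonlinear plants with a constant input matrix and state feedback, rational auxiliary functions are lossless under a decay margin and a gain bound. Their degree is polylogarithmic in these quantities (Theorem 4).
- For SOF with two inputs, no choice of auxiliary function bounds the loss (Theorem 5). For linear plants without uncertainty, a static anti-windup loop does (Theorem 6).

Section II formulates the problem and Section III collects the tools. Section IV contains the main results, Section V gives two analytical examples, and Section VI concludes.

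**Notation.** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm and $\|\cdot\|_F$ the Frobenius norm. $\mathrm{He}\{A\}=A+A^\top$. The $i$th row of $G$ is $G_{(i)}$, and the $i$th column of $B$ is $b_i$. For $\Omega\succeq0$, $\sigma_r(\Omega)$ is the sum of its $r$ largest eigenvalues. For $P\succ0$, $\mathcal E(P,\rho)=\{x:x^\top Px\le\rho^2\}$.

## II. Problem formulation

### A. System description

Consider

$$\dot x=f(x,\delta)+B\,\mathrm{sat}(v),\qquad y=Cx,\qquad v=Ky. \tag{1}$$

Here $x\in\mathbb R^n$, $v\in\mathbb R^m$, and $\delta(t)$ takes values in a compact set $\mathcal D$. The function $f$ is $\mathcal C^1$ with $f(0,\delta)=0$. The matrix $B$ is constant, of rank $r\ge1$. The saturation acts componentwise, with levels normalized to one. State feedback means $C=I$.

The plant is *polytopic linear* if $\mathcal D$ is a unit simplex and $f(x,\delta)=\sum_j\delta_jA_jx$.

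### B. Sector certificates

**Definition 1.** Let $V$ be $\mathcal C^1$ and positive definite, and let $\mathcal S=\{V\le c\}$, $c>0$, be compact. A *sector certificate* for $\mathcal S$ consists of a gain $K$, a diagonal multiplier $W(x,\delta)\succeq0$, and an auxiliary function $g:\mathcal S\times\mathcal D\to[-1,1]^m$ with $g(0,\delta)=0$, such that

$$\nabla V(x)^\top\big(f(x,\delta)+Bu\big)-2(u-Ky)^\top W\big(u-g(x,\delta)\big)<0 \tag{2}$$

for all $x\in\mathcal S\setminus\{0\}$, $\delta\in\mathcal D$ and $u\in\mathbb R^m$.

If $u=\mathrm{sat}(v)$ and $|g_i|\le1$, then $(u_i-v_i)(u_i-g_i)\le0$. This is the generalized sector condition. Together with (2), it gives $\dot V<0$ on $\mathcal S\setminus\{0\}$, and we then call $\mathcal S$ *contractive*. When an ellipsoid is said to be certified, $V=x^\top Px$ is understood.

**Remark 1.** For plant (1), every solution of [6, Theorem 1] yields a sector certificate with $g=G(x,\delta)x+G_\pi(x,\delta)\pi_x$, where $\pi_x$ collects nonlinear terms in the state. This holds for every differential algebraic representation of the plant. Our negative results therefore apply to that method whenever $g$ is in the stated class. Our positive results concern (2) itself. Further relaxations used to test (2) may add conservatism.

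### C. Problem statement

**Definition 2.** The ellipsoid $\mathcal E(P,\rho)$ is *controlled contractive* if, for every nonzero $x$ in it and every $\delta\in\mathcal D$, some $u\in[-1,1]^m$ satisfies $x^\top P(f(x,\delta)+Bu)<0$.

This benchmark allows any nonlinear control law, even one that knows $\delta$. Let $\rho_*(P)$ be the supremum of the controlled contractive radii. Let $\rho_d(P)$ be the supremum of the radii certified under state feedback with $g$ polynomial in $x$ of degree at most $d$. The classical condition corresponds to $d=1$.

**Problem 1.** Determine the worst-case loss

$$\Lambda_d(n,r)=\sup\frac{\rho_*(P)}{\rho_d(P)},$$

where the supremum is over polytopic linear plants with $n$ states and $\operatorname{rank}B=r$, and over $P\succ0$ with $0<\rho_*(P)<\infty$. Determine also whether the loss remains bounded for nonlinear plants and for output feedback.

The substitution $x\mapsto P^{1/2}x/\rho$ preserves ranks, degrees and the existence of certificates. A given ellipsoid may thus be taken to be the unit ball. Put $h(x)=\sum_i|b_i^\top x|$. For $f=Ax$, the unit ball is controlled contractive exactly when

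$$x^\top Ax<|x|\,h(x)\qquad\text{for all }x\ne0. \tag{3}$$

## III. Theoretical preliminaries

### A. The auxiliary function as a feedback

We use Bernstein's inequalities [14]. A trigonometric polynomial of degree at most $d$ that is bounded by one has derivative bounded by $d$. An algebraic polynomial $p$ of degree at most $d$ that is bounded by one on $[-1,1]$ has $|p'(0)|\le d$.

Part (i) of the next lemma is the familiar high-gain argument, which goes back to [15].

**Lemma 1.**

(i) Let $C=I$ and $\mu>0$. Suppose that on $\mathcal E(P,\rho)\times\mathcal D$ we have $|g_i|\le1$, $|g|\le L|x|$ and $x^\top P(f+Bg)\le-\mu|x|^2$. Then $g$, $K=-\kappa B^\top P$ and $W=I/\kappa$ certify $\mathcal E(P,\rho)$ for every $\kappa>L^2/(4\mu)$.

(ii) Every sector certificate satisfies $\nabla V^\top(f+Bg)<0$ on $\mathcal S\setminus\{0\}$.

(iii) Suppose there is no uncertainty, and a set $\mathcal S\supseteq\mathcal E(P,\rho)$ has a certificate with $g$ polynomial of degree at most $d$. Then $G=Dg(0)$ satisfies $G_{(i)}P^{-1}G_{(i)}^\top\le d^2/\rho^2$, and $Df(0)+BG$ has no eigenvalue with positive real part. If also $f=Ax$ and $V=x^\top Px$, then $\mathrm{He}\{P(A+BG)\}\preceq0$.

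*Proof.* In (i), the left side of (2) equals

$$2x^\top P(f+Bg)-\frac2\kappa u^\top(u-g)\le-2\mu|x|^2+\frac{|g|^2}{2\kappa}<0.$$

For (ii), set $u=g$ in (2). For (iii), Bernstein's inequality applied to $t\mapsto g_i(tx)$ gives $|G_{(i)}x|\le d$ on $\mathcal E(P,\rho)$, which is the first claim. By (ii), the origin of $\dot x=f+Bg$ is asymptotically stable, which gives the second. The third is the second-order part of (ii) at the origin. ∎

### B. A polynomial partition of unity

The following construction adapts the kernels of Newman and Shapiro [16].

**Lemma 2.** For $n\ge2$ and every integer $k\ge1$, there are finitely many points $\omega_\nu$ in the unit ball of $\mathbb R^n$ and polynomials $\alpha_\nu$ of degree at most $4k$ such that, for $|x|\le1$,

$$\alpha_\nu(x)\ge0,\qquad\sum_\nu\alpha_\nu(x)=1,\qquad\sum_\nu\alpha_\nu(x)|x-\omega_\nu|^2\le\frac{4n^2}{k^2}.$$

*Proof.* Let $\eta$ be the law of one coordinate of a uniform point on the unit sphere of $\mathbb R^{n+1}$. Its orthonormal polynomials $p_j$ are the Gegenbauer polynomials with parameter $\lambda=(n-1)/2$. They satisfy [17]

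$$tp_j=a_{j+1}p_{j+1}+a_jp_{j-1},\qquad a_j>0,\qquad 4a_j^2=1-\frac{\lambda(\lambda-1)}{(j+\lambda)(j+\lambda-1)}.$$

In particular, $2a_j\ge1-\lambda^2/k^2$ for $j>k$. Let $q=\sum_{j=1}^kc_jp_{k+j}$, where $c$ is the unit vector with entries proportional to $\sin(\pi j/(k+1))$. Then $\int q^2d\eta=1$ and

$$\int tq^2d\eta=\sum_{j<k}2a_{k+j+1}c_jc_{j+1}\ge\Big(1-\frac{\lambda^2}{k^2}\Big)\cos\frac\pi{k+1}.$$

Hence $\int2(1-t)q^2d\eta\le(2\lambda^2+\pi^2)/k^2\le4n^2/k^2$.

By Carathéodory's theorem, there is a cubature rule on the sphere, with nodes $\hat\omega_\nu$ and positive weights $w_\nu$, that is exact up to degree $4k+1$. Let $\omega_\nu$ consist of the first $n$ coordinates of $\hat\omega_\nu$. With $x_\pm=(x,\pm\sqrt{1-|x|^2})$, define

$$\alpha_\nu(x)=\frac{w_\nu}2\big[q(x_+^\top\hat\omega_\nu)^2+q(x_-^\top\hat\omega_\nu)^2\big].$$

Odd powers of the square root cancel, so this is a polynomial of degree at most $4k$. The claims follow from exactness of the rule and from $|x-\omega_\nu|^2\le2(1-x_\pm^\top\hat\omega_\nu)$. ∎

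### C. Projection lemma

**Lemma 3** ([18]). Let $\Psi$ be symmetric. A matrix $M$ with $\Psi-\mathrm{He}\{U_1^\top MU_2\}\prec0$ exists if and only if $\Psi$ is negative definite on $\ker U_1$ and on $\ker U_2$.

## IV. Main results

The first theorem describes what arbitrary bounded controls can achieve using only linear feedbacks.

**Theorem 1.** Let $f=Ax$ and $\operatorname{rank}B=r$. The unit ball is controlled contractive if and only if, for every nonzero $\Omega\succeq0$, there is $G\in\mathbb R^{m\times n}$ such that

$$\mathrm{He}\{A+BG\}\prec0,\qquad G_{(i)}\Omega G_{(i)}^\top\le\sigma_r(\Omega),\quad i=1,\dots,m. \tag{4}$$

*Proof.* For sufficiency, take $\Omega=xx^\top$ with $|x|=1$. Then $u=Gx$ lies in $[-1,1]^m$ and $x^\top(Ax+Bu)<0$, so (3) holds.

For necessity, assume (3). First let $\Omega\succ0$, and write $\sigma=\sigma_r(\Omega)$. The row constraints in (4) define a compact convex set of matrices $G$. By the minimax theorem, the minimum of $\frac12\lambda_{\max}(\mathrm{He}\{A+BG\})$ over this set is

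$$\max_{X\succeq0,\ \operatorname{tr}X=1}\Big[\operatorname{tr}(AX)-\sqrt\sigma\sum_i|\Omega^{-1/2}Xb_i|\Big]. \tag{5}$$

We show that the bracket is negative for every such $X$.

Let $\Pi$ be the orthogonal projector onto the range of $X^{1/2}B$, and put

$$X'=X^{1/2}\Pi X^{1/2},\qquad X''=X-X'.$$

Both matrices are positive semidefinite, $\operatorname{rank}X'\le r$, and $X''B=0$. Since $h$ vanishes on the range of $X''$, (3) gives $\operatorname{tr}(AX'')\le0$, strictly unless $X''=0$.

Next write $\Omega^{-1/2}X'\Omega^{-1/2}=\sum_k\mu_ke_ke_k^\top$, with at most $r$ orthonormal vectors $e_k$ and with $\mu_k>0$. Put $x_k=\Omega^{1/2}e_k$. Then

$$X'=\sum_k\mu_kx_kx_k^\top,\qquad\Omega^{-1/2}Xb_i=\sum_k\mu_k(b_i^\top x_k)e_k.$$

Ky Fan's maximum principle gives $\sum_k|x_k|^2=\sum_ke_k^\top\Omega e_k\le\sigma$. By (3) and the Cauchy–Schwarz inequality,

$$\operatorname{tr}(AX')\le\sum_i\sum_k|x_k|\,\mu_k|b_i^\top x_k|\le\sqrt\sigma\sum_i|\Omega^{-1/2}Xb_i|.$$

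The first inequality is strict unless $X'=0$. Since $X\ne0$, the bracket in (5) is negative. The maximum is attained, so (4) is feasible.

Now let $\Omega\neq0$ be singular. By compactness of the sphere, (3) remains true with $\theta B$ in place of $B$ for some $\theta\in(0,1)$. Apply the case just proved to $\theta B$ and $\Omega+\tau I$, and multiply the resulting matrix by $\theta$. This gives $\mathrm{He}\{A+BG\}\prec0$ and $G_{(i)}\Omega G_{(i)}^\top\le\theta^2(\sigma_r(\Omega)+r\tau)$. For small $\tau>0$, this implies (4). ∎

**Remark 2.** If $\Omega$ is the second-moment matrix of a distribution on the ball, then $\sigma_r(\Omega)\le1$, so (4) bounds each input by one in mean square. Point masses on the sphere already give the converse.

### A. The classical sector condition

**Theorem 2.** For all $n\ge r\ge1$,

$$\Lambda_1(n,r)=\sqrt r.$$

Moreover, for every $\theta<1$ there is a linear plant without uncertainty, with $n=r$ states and fewer than $2r$ inputs, that has the following two properties. First, $\rho_*(I)\ge\theta$. Second, every ellipsoid $\mathcal E(P,1)$, of any shape, that is certified with a polynomial $g$ of degree at most $d$ satisfies

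$$\operatorname{tr}P^{-1}\le d^2. \tag{6}$$

*Proof.* Let the unit ball be controlled contractive. Apply Theorem 1 with $\Omega=I$ at each vertex $A_j$. This gives matrices $G_j$ with $\mathrm{He}\{A_j+BG_j\}\prec0$ and rows of norm at most $\sqrt r$. The function $g=\sum_j\delta_jG_jx$ satisfies Lemma 1(i) on the ball of radius $1/\sqrt r$. Thus $\Lambda_1\le\sqrt r$.

For the example, let $m$ be the power of two with $r\le m<2r$. Let $H\in\{\pm1\}^{m\times r}$ consist of $r$ columns of a Hadamard matrix, so that $H^\top H=mI$. For $q>1$, take

$$A=\operatorname{diag}(q,q^2,\dots,q^r),\qquad B=\frac1mAH^\top.$$

The identity $z=H^\top Hz/m$ gives $\|z\|_\infty\le\|Hz\|_1/m$. Therefore $h(x)\ge\|Ax\|_\infty$.

Scale $x\neq0$ so that $\|Ax\|_\infty=1$, and let $t=|x|$. Then $|x_j|\le\min\{q^{-j},t\}$, and

$$x^\top Ax\le t\sum_{j\in\mathbb Z}\min\{q^jt,(q^jt)^{-1}\}=t\,\frac{y+(qy)^{-1}}{1-1/q}\le t\,\frac{q+1}{q-1},$$

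where $y$ is the term of the sequence $q^jt$ lying in $(1/q,1]$. Hence $\rho_*(I)\ge(q-1)/(q+1)$, which exceeds $\theta$ for large $q$. Also $\rho_*(I)<\infty$, since $A\succ0$.

Suppose that $\mathcal E(P,1)$ is certified with degree at most $d$. Put $X=P^{-1}$, $G=Dg(0)$ and $\Gamma=H^\top G/m$. By Lemma 1(iii),

$$\mathrm{He}\{A(X+\Gamma X)\}\preceq0,\qquad\|GX^{1/2}\|_F^2\le md^2.$$

The diagonal of the first inequality gives

$$X_{jj}\le-(\Gamma X)_{jj}\le\sqrt{X_{jj}\,(\Gamma X\Gamma^\top)_{jj}}.$$

Since $\|H\|^2=m$, it follows that

$$\sum_{j=1}^rX_{jj}\le\|\Gamma X^{1/2}\|_F^2\le\frac1m\|GX^{1/2}\|_F^2\le d^2.$$

This proves (6), and in particular $\rho_d(I)\le d/\sqrt r$.

For $n>r$, append decoupled states $\dot x_j=-x_j$. The bound on $\rho_*(I)$ and the argument for the first $r$ diagonal entries are unchanged. Letting $q\to\infty$ gives

$$\Lambda_d(n,r)\ge\sqrt r/d, \tag{7}$$

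which completes the proof. ∎

The theorem gives a guarantee for the usual design LMIs

$$\mathrm{He}\{A_jX+BY_j\}\prec0,\qquad\begin{bmatrix}X&Y_{j(i)}^\top\\ Y_{j(i)}&1\end{bmatrix}\succeq0,\qquad X\succ0, \tag{8}$$

in which the shape of $\mathcal E(X^{-1},1)$ is also optimized.

**Corollary 1.** Consider a polytopic linear plant. Let $J>0$ be a measure of the size of ellipsoids with $J(t\mathcal E)=tJ(\mathcal E)$ for $t>0$. The supremum of $J$ over all controlled contractive ellipsoids is at most $\sqrt r$ times its supremum subject to (8). The constant is best possible for the minor semi-axis, for the $n$th root of the volume, and for $J(\mathcal E(P,1))=(\operatorname{tr}P)^{-1/2}$.

*Proof.* After shrinking by $\sqrt r$, the matrices $G_j$ in the proof of Theorem 2 solve (8) with $Y_j=G_jX$. In the example, (8) implies $\operatorname{tr}X\le1$. Under that constraint, all three criteria are maximized by the ball of radius $1/\sqrt r$. ∎

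### B. Polynomial auxiliary functions

Choosing $\Omega$ close to a rank-one matrix in Theorem 1 gives a feedback that almost meets the input bounds near one point. Each such feedback decreases $V$ everywhere, so they can be blended without losing the decrease. This yields a degree bound that involves neither a stability margin nor the conditioning of the plant.

**Theorem 3.** For $n\ge r\ge2$ and $d\ge1$,

$$\max\Big\{\frac{\sqrt r}d,\ 1+\frac1{10d}\Big\}\le\Lambda_d(n,r)\le\min\Big\{\sqrt r,\ 1+\frac{16n\sqrt r}d\Big\}.$$

The upper bound is achieved with a constant multiplier and $g=G(x,\delta)x$, with $G$ affine in $\delta$. In particular, $\Lambda_d(n,r)-1=\Theta(1/d)$ for fixed $n$ and $r$.

*Proof.* *Upper bound.* The bound $\sqrt r$ follows from Theorem 2, and it settles the case $d\le4$. For $d\ge5$, put

$$k=\lfloor(d-1)/4\rfloor\ge d/8,\qquad s=2n/k,\qquad\tau=s/\sqrt r.$$

Let the unit ball be controlled contractive, and take $\alpha_\nu$ and $\omega_\nu$ from Lemma 2. Apply Theorem 1 to $A_j$ and $\Omega=\omega_\nu\omega_\nu^\top+\tau I$. We obtain $G_{j\nu}$ with $\mathrm{He}\{A_j+BG_{j\nu}\}\prec0$, each of whose rows $\gamma$ satisfies

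$$(\gamma\omega_\nu)^2+\tau|\gamma|^2\le1+r\tau.$$

Writing $x=\omega_\nu+(x-\omega_\nu)$ and using Cauchy–Schwarz,

$$(\gamma x)^2\le(1+r\tau)\Big(1+\frac{|x-\omega_\nu|^2}\tau\Big).$$

Define $G(x,\delta)=\sum_{j,\nu}\delta_j\alpha_\nu(x)G_{j\nu}$. On the unit ball this is a convex combination, so

$$\big(G_{(i)}(x,\delta)x\big)^2\le(1+r\tau)(1+s^2/\tau)=\beta^2,\qquad\beta=1+s\sqrt r.$$

For the same reason, $\mathrm{He}\{\sum_j\delta_jA_j+BG(x,\delta)\}$ is uniformly negative definite there. Thus $g(x,\delta)=G(\beta x,\delta)x$ satisfies Lemma 1(i) on the ball of radius $1/\beta$. Its degree is at most $4k+1\le d$, and $\beta\le1+16n\sqrt r/d$.

*Lower bound.* The first term is (7). For the second, let $s=1/(4d)$ and

$$A=\begin{bmatrix}s&0\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}s/2&s/2&0\\1/2&-1/2&s\end{bmatrix}.$$

Then $h(x)=\max\{s|x_1|,|x_2|\}+s|x_2|$. Let $|x|=1$ and $t=|x_2|$. If $t\le s$, then $x^\top Ax\le s|x_1|+st\le h(x)$. If $s\le t\le1$, then

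$$x^\top Ax=s+(1-s)t^2\le(1+s)t\le h(x),$$

where the middle inequality holds at $t=s$ and $t=1$, hence throughout by convexity. Since $h(x)>0$ for $x\neq0$, we have $1\le\rho_*(I)<\infty$.

Suppose that the ball of radius $\rho$ is certified with degree at most $d$, and put $w(x)=-g(\rho x)$. On the unit circle, $|w_i|\le1$, and Lemma 1(ii) gives $\rho\,x^\top Ax<x^\top Bw(x)$. At $x^\pm=(\sqrt{1-s^2},\pm s)$, the first two inputs contribute at most $s$ to the right side. Dividing by $s$,

$$\rho(1+s-s^2)<1\pm s\,w_3(x^\pm).$$

On the circle, $w_3$ is a trigonometric polynomial of degree at most $d$, so $|w_3(x^+)-w_3(x^-)|\le2d\arcsin s$. Average the two inequalities, and use $s\le1/4$ and $\arcsin s\le1.1s$:

$$\rho(1+0.75s)<1+sd\arcsin s\le1+0.275s.$$

Therefore $1/\rho>1+0.4s=1+1/(10d)$.

For general $n$ and $r$, append $n-2$ decoupled stable states and give $r-2$ of them their own actuator. We still have $\rho_*(I)\ge1$, and the argument applies in the original plane. ∎

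**Remark 3.** Letting $d\to\infty$ shows that, for polytopic linear plants, a gain $-\kappa B^\top P$ makes every ellipsoid of radius below $\rho_*(P)$ contractive. The loss measured here is thus due to the certificate, since saturated linear state feedback reaches the benchmark.

### C. Nonlinear plants and rational auxiliary functions

For rational plants, no fixed polynomial degree gives a bounded loss, as Example 2 will show. The rational terms admitted in [6] remove this obstruction. The proof uses a variant of Newman's approximation of $|t|$ [19]. Coordinates are chosen so that the ellipsoid is the unit ball.

**Theorem 4.** Consider (1) with $C=I$, and let $L,\mu>0$. Suppose that for every $|x|\le1$ and $\delta\in\mathcal D$ there is $u\in[-1,1]^m$ with

$$|u|\le L|x|,\qquad x^\top\big(f(x,\delta)+Bu\big)\le-\mu|x|^2.$$

Put $\chi=\max\{2,L,\|B\|/\mu\}$. Then the whole unit ball has a sector certificate with a constant multiplier, in which $g_i$ is a rational function of $b_i^\top x$ with no real poles and of degree $O(\log^2\chi)$. The implied constant is absolute.

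*Proof.* Put $a=B^\top x$ and $\kappa_0=L^2/\mu$, so that $|\kappa_0a_i|\le\chi^3$ on the ball. For $|u_i|\le1$,

$$-a_iu_i\le a_i\,\mathrm{sat}(\kappa_0a_i)+\frac{u_i^2}{4\kappa_0}.$$

This is immediate if $|\kappa_0a_i|\ge1$, and is Young's inequality otherwise. The hypothesis therefore gives

$$x^\top f-\sum_ia_i\,\mathrm{sat}(\kappa_0a_i)\le-\tfrac34\mu|x|^2. \tag{9}$$

Let $N$ and $k$ be the least integers with $2^N\ge\chi^3$ and $9^k\ge8\chi^4$. Define

$$p(t)=\prod_{j=0}^N(t+2^j)^k,\qquad R(t)=\frac{p(t)^2-p(-t)^2}{p(t)^2+p(-t)^2}.$$

The function $R$ is odd, has no real poles, and satisfies $|R|\le1$. Its degree is at most $2k(N+1)=O(\log^2\chi)$.

For $0\le t\le1$, we have $|p(-t)/p(t)|\le(1-t)/(1+t)$, so $R(t)\ge2t/(1+t^2)\ge t$. For $1\le t\le2^N$, one of the ratios $|t-2^j|/(t+2^j)$ is at most $1/3$, so $R(t)\ge1-2\cdot9^{-k}$. Hence

$$tR(t)\ge t\,\mathrm{sat}(t)-2\cdot9^{-k}t^2,\qquad|t|\le2^N.$$

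Take $g_i=-R(\kappa_0a_i)$. Since $\kappa_0\|B\|^2\le\mu\chi^4$, inequality (9) yields $x^\top(f+Bg)\le-\mu|x|^2/2$. The function $g$ is Lipschitz on the ball and vanishes at zero, so Lemma 1(i) applies. ∎

### D. Static output feedback

Lemma 1(i) needs the signal $B^\top Px$. When it is not measured, a different obstruction appears: inequality (2) also certifies every loop in which some actuators saturate and the others are ideal. No auxiliary function avoids this.

**Theorem 5.** For $0<\epsilon\le1/10$, let $f=Ax$ with

$$A=\begin{bmatrix}0&1&1\\1&-\epsilon&0\\0&0&-1\end{bmatrix},\qquad B=\begin{bmatrix}3&-1\\0&0\\-4&4\end{bmatrix},\qquad C=\begin{bmatrix}1&0&0\end{bmatrix}.$$

(i) The gain $K=-\epsilon^{-1}[1\ \ 1]^\top$ makes the ball of radius $4/5$ contractive.

(ii) Every set with a sector certificate, for any $K$, $V$, $g$ and $W$ as in Definition 1, lies in a slab of half-width $85\epsilon$ centered at the origin.

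*Proof.* With the gain in (i),

$$x^\top\dot x=x_1(2x_2+x_3)-\epsilon x_2^2-x_3^2-2x_1\,\mathrm{sat}(x_1/\epsilon).$$

If $|x_1|>\epsilon$ and $|x|\le4/5$, this is at most $|x_1|(\sqrt5|x|-2)<0$. If $0<|x_1|\le\epsilon$, completing squares bounds it by $(1/4-1/\epsilon)x_1^2<0$. If $x_1=0$ and $x\ne0$, it is again negative. This proves (i).

For (ii), write $K=-[k_1\ \ k_2]^\top$. Setting $u=Ky$ in (2) shows that $A+BKC$ is Hurwitz. Its trace and determinant are therefore negative, that is,

$$3k_1-k_2>-1-\epsilon,\qquad3k_2-k_1>1/\epsilon.$$

Hence $8k_2>3/\epsilon-1-\epsilon$. The matrix $\tilde A=A-k_2b_2C$ has trace $k_2-1-\epsilon>1/(4\epsilon)$. It thus has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>1/(12\epsilon)$.

Now set $u=(\mathrm{sat}(v_1),v_2)$ in (2). The first channel satisfies the sector condition, and the sector term of the second vanishes. So the compact set $\mathcal S$ is positively invariant for

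$$\dot x=\tilde Ax+b_1\,\mathrm{sat}(v_1).$$

Let $\ell^*\tilde A=\lambda\ell^*$ with $\ell\in\mathbb C^3$ of unit norm, and put $z=\ell^*x$. Since $|b_1|=5$,

$$\frac d{dt}|z|\ge(\operatorname{Re}\lambda)|z|-5\qquad\text{for }z\ne0.$$

Boundedness of trajectories forces $|\ell^*x|\le5/\operatorname{Re}\lambda<60\epsilon$ on $\mathcal S$. The real or the imaginary part of $\ell$ has norm at least $1/\sqrt2$, and $60\sqrt2<85$. ∎

Smooth rational Lyapunov functions, proposed in [6] as a way to reduce conservatism, therefore cannot bound the loss on their own. A small change of controller can. Static anti-windup loops and their analysis by elimination are known [20]–[22]. What the next theorem adds is the comparison with all bounded controls.

**Theorem 6.** Let $f=Ax$, let $\mathcal E(P,\rho)$ be controlled contractive, and let $K$ satisfy $\mathrm{He}\{P(A+BKC)\}\prec0$. Then there is $E\in\mathbb R^{m\times m}$ such that

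$$v=Ky+E\big(\mathrm{sat}(v)-v\big) \tag{10}$$

has a unique solution $v$, which is Lipschitz in $y$ and equals $Ky$ whenever $Ky\in[-1,1]^m$. With this controller, the sector condition with a linear auxiliary function proves that $\mathcal E(P,\rho/\sqrt r)$ is contractive. If $m=1$, one may take $E=0$.

*Proof.* By the proof of Theorem 2, there is $G$ with $\mathrm{He}\{P(A+BG)\}\prec0$ and $Gx\in[-1,1]^m$ on $\mathcal E(P,\rho/\sqrt r)$. The quadratic form $2x^\top P(Ax+Bu)$ is negative definite on each of the subspaces $u=KCx$ and $u=Gx$. Lemma 3 gives $M$ such that

$$2x^\top P(Ax+Bu)-2(u-Ky)^\top M(u-Gx)<0\qquad\text{for }(x,u)\ne0. \tag{11}$$

Setting $x=0$ shows that $\mathrm{He}\{M\}\succ0$. If $m=1$, (11) is already (2) with $W=M$.

In general, take $E=M^{-\top}-I$. With $u=\mathrm{sat}(v)$, equation (10) is equivalent to $u-v=M^\top(u-Ky)$. Its solutions thus correspond bijectively to those of

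$$u=\mathrm{sat}\big(u-tM^\top(u-Ky)\big)$$

with $t=1$. This equation says that $-M^\top(u-Ky)$ is normal to the box $[-1,1]^m$ at $u$, so its solutions do not depend on $t>0$. For small $t$ its right side is a contraction in $u$. This proves existence, uniqueness and Lipschitz dependence on $y$. If $Ky$ lies in the box, then $v=Ky$ solves (10).

Finally, on $\mathcal E(P,\rho/\sqrt r)$ the sector condition gives

$$(u-Ky)^\top M(u-Gx)=(u-v)^\top(u-Gx)\le0.$$

By (11), $\dot V<0$ for $x\neq0$. ∎

Both hypotheses of Theorem 6 hold whenever $\mathrm{sat}(Ky)$ makes $\mathcal E(P,\rho)$ contractive. For the plant of Theorem 5, the loop (10) therefore certifies the ball of radius $4/(5\sqrt2)>0.56$ for every $\epsilon$, against at most $85\epsilon$ without it. The case $m=1$ shows that two inputs are needed for the obstruction.

## V. Examples

### A. Example 1: Random fully actuated plants

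The extremal plant of Theorem 2 has widely separated time scales. Almost the same loss occurs for random plants, and there it holds for every Lyapunov function.

Let $B=C=I_n$, and let $A$ be symmetric with independent uniform $\pm1$ entries on and above the diagonal. We claim that, with probability tending to one as $n\to\infty$:

1. $\rho_*(I)\ge1/(68\sqrt{\log n})$;
2. for every $d$, no set certified with a polynomial $g$ of degree at most $d$ contains the ball of radius $3d/\sqrt n$ about the origin, whatever $V$, $K$ and $W$ are used.

For a fixed unit vector $x$, Hoeffding's inequality gives $\Pr(|x^\top Ax|>t)\le2e^{-t^2/4}$. On each of the at most $n^k$ coordinate subspaces of dimension $k$, take a $1/4$-net of the sphere with at most $9^k$ points. The norm of the corresponding principal submatrix is at most twice the maximum of $|x^\top Ax|$ over the net. A union bound with $t=4\sqrt{k\log n}$ shows that, with probability tending to one, every $k\times k$ principal submatrix has norm at most $8\sqrt{k\log n}$, for all $k$.

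Order the entries of $x$ by decreasing modulus. Let $x^{(j)}$ retain those in positions $2^j,\dots,2^{j+1}-1$. For $j\ge1$ we have $2^{j/2}|x^{(j)}|\le2\|x^{(j-1)}\|_1$, so $\sum_j2^{j/2}|x^{(j)}|\le3\|x\|_1$. Consequently,

$$x^\top Ax=\sum_j(x^{(j)})^\top A\Big(x^{(j)}+2\sum_{i<j}x^{(i)}\Big)\le48\sqrt{2\log n}\,|x|\,\|x\|_1.$$

Since $h(x)=\|x\|_1$, this proves the first claim.

Suppose that a certified set contains the ball of radius $\rho$. By Lemma 1(iii), there is $G$ with $\|G\|_F\le d\sqrt n/\rho$ such that $A+G$ has its spectrum in the closed left half-plane. Following Kahan [23], pass to a unitary basis in which $A+G$ is upper triangular. In that basis, $A_{ij}=-G_{ij}$ for $i>j$, and $A_{jj}\le|G_{jj}|$. Thus $A$ lies within Frobenius distance $\sqrt2\|G\|_F$ of the negative semidefinite matrix $\operatorname{diag}(\min\{A_{jj},0\})$.

The positive part $A_+$ of $A$ therefore satisfies $\|A_+\|_F\le\sqrt2\|G\|_F$. By the semicircle law [24], $\|A_+\|_F\ge n/2$ with probability tending to one. Hence $\rho\le2\sqrt2\,d/\sqrt n$, which proves the second claim.

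### B. Example 2: A scalar rational plant

For $\epsilon>0$, consider

$$\dot x=f(x)+\mathrm{sat}(v),\qquad f(x)=\frac{\epsilon x}{\epsilon^2+x^2},\qquad y=x.$$

Since $|f|\le1/2$, the rational function $g=-2f$ satisfies Lemma 1(i) on every interval $[-\rho,\rho]$. All these intervals are certified.

For a polynomial $g$ of degree at most $d$, Lemma 1(iii) requires $1/\epsilon=f'(0)\le|g'(0)|\le d/\rho$. Whatever the Lyapunov function, the certified set then contains $[-\rho,\rho]$ only if $\rho\le\epsilon d$. Letting the auxiliary function use the plant's own rational terms, as in [6], can thus enlarge the certified region by an unbounded factor.

## VI. Conclusion

For polytopic linear plants with a known input matrix and state feedback, the classical generalized sector condition loses exactly a factor $\sqrt{\operatorname{rank}B}$ in the worst case, relative to controlled contractive ellipsoids. Polynomial auxiliary functions remove this loss at rate $1/d$. Rational ones remove it for nonlinear plants under the hypotheses of Theorem 4. Under static output feedback with two inputs, the loss is unbounded for every certificate of the form (2). For linear plants without uncertainty, a static anti-windup loop recovers the state-feedback guarantee.

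Two questions remain open. Theorem 3 places the degree needed for a constant loss between the orders $\sqrt r$ and $n\sqrt r$, and we have not determined the exact order. We also do not know whether Theorem 6 extends to uncertain plants, where one anti-windup gain must serve all parameter values.
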